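# The visibility of learned structure in the connectivity of RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a random recurrent neural network (RNN) on a low-dimensional task adds a low-rank term to its connectivity. This term is usually exposed by subtracting the initial weights, which an observer of a trained circuit does not have. We ask what the final recurrent weights reveal on their own. For tanh networks of any gain and any generic finite task, we prove that clipped gradient descent can solve the task with a weight change of order one while the weights remain close in total variation to untrained ones. No estimator then correlates with the change. For linear networks, on every finite task and at every training time, we give an exact criterion: training can be detected with exponentially few false alarms if and only if some polynomial in the weight matrix and its transpose has a spectral outlier. For the fixed-point task of Schuessler et al., we locate the transition at a target amplitude of order $g\sqrt{1-g^2}$, where $g$ is the initial gain. Near $g=1$, the correlations that accelerate learning also expose it.

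## 1 Introduction

RNNs trained from random initial weights are standard models of neural circuits. Schuessler et al. [1] split the trained connectivity as
$$W=W_0+\Delta W$$
and found that $\Delta W$ has low rank, is small compared with $W_0$, and relies on its correlations with $W_0$. They singled out the relation between final connectivity and task as an open question. Their analysis uses $W_0$, but a measurement of a trained circuit gives only $W$. Tests of learning theories on connectomes, as proposed in [2], require that learned structure can be read from this one matrix.

Here we ask when that is possible. If $\Delta W$ were an independent random rank-one matrix, it would be reliably detectable when its norm exceeds the gain $g$, and not below [3, 4]. A learned change, however, is computed from $W_0$ by many passes through the network, and those results do not apply.

We first show that nonlinear networks can learn any generic task with a change that no procedure detects reliably. We then turn to linear networks, where we characterize detectability at all training times. Finally, we locate the transition in the model analyzed in [1]. There the threshold for independent perturbations is wrong by an arbitrarily large factor.

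## 2 Invisible learning in nonlinear RNNs

**RNN model.** We use the discretized network of [1], with step $h\in(0,1]$, $x_0=0$ and $\phi=\tanh$:
$$x_{t+1}=(1-h)x_t+h\big[W\phi(x_t)+\sqrt N Mu_t\big],\qquad r_t=\frac{\phi(x_t)}{\sqrt N},\qquad z_t=\alpha\,w^Tr_t. \tag{1}$$
The entries of $W_0$ are independent $\mathcal N(0,g^2/N)$. The input and output vectors $\xi=(M,w)\in\mathbb R^{N\times d}$ have independent $\mathcal N(0,1/N)$ entries and are not trained. The readout scale $\alpha$ is that of [5]. Increasing it is equivalent to shrinking the targets.

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Limits are for $N\to\infty$, and "w.h.p." means with probability tending to one.

**Tasks.** A task consists of finitely many input sequences of length $T$, with targets on some output channels at some times $t\ge2$. We collect targets and outputs in vectors $\hat z\ne0$ and $z$, and set $L=|\hat z-z|^2/2$.

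A task is *generic* if the filtered inputs $\bar u_t=h\sum_{s<t}(1-h)^{t-1-s}u_s$, over all trials and $1\le t\le T$, are nonzero and pairwise distinct up to sign. Perturbing the inputs by any noise with a density makes a task generic almost surely.

**Training.** Given an error vector $e$, with part $e_t$ at time $t$, backpropagation computes on each trial
$$v_t=hW^Ty_{t+1}+we_t,\qquad y_t=(1-h)y_{t+1}+\phi'(x_t)\odot v_t,\qquad y_{T+1}=0. \tag{2}$$
It returns $G(W,e)=h\sum_{\rm trials}\sum_{t<T}y_{t+1}r_t^T$. The update is
$$W_{k+1}=W_k+\frac\eta\alpha\,G(W_k,e^{(k)}),\qquad e^{(k)}=\hat z-z(W_k)+\sigma\zeta_k,$$
with independent standard normal $\zeta_k$ and $\sigma=N^{-1/8}$. This is gradient descent on $L$ with a vanishing jitter of the targets.

*Clipping at level $b$*, a smooth version of the device in [6], replaces each entry $v$ of $v_t$ by $bN^{-1/2}\chi(\sqrt Nv/b)$. Here $\chi$ is odd and $C^1$, equals the identity on $[-1,1]$, is concave and nondecreasing on $[0,\infty)$, and satisfies $|\chi|\le2$.

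**What the weights reveal.** The observer knows the task and the algorithm and has unlimited computing power, but sees only the final recurrent matrix. Let $P$ be its law, and let $Q$ be the law of $W_0$.

**Theorem 1.** *Fix $g>0$, a generic task and $\delta\in(0,1)$. There are $\eta,K,b,\alpha_0,C$, independent of $N$ and $\alpha$, such that for every fixed $\alpha\ge\alpha_0$, after $K$ steps with clipping at level $b$:*

1. *W.h.p., $L(W_K)\le\delta L(W_0)$ and $1/(C\alpha)\le|\Delta W|\le C/\alpha$.*
2. *$\limsup d_{\rm TV}(P,Q)\le C/\alpha$.*
3. *Every estimator $\hat S(W_K)$ with $|\hat S|=1$ satisfies $\langle\hat S,\Delta W\rangle/|\Delta W|\to0$ in probability.*

*Without clipping, if $(\log N)^{T+1}\le\alpha\le N^{1/4}$, statements 1 and 3 hold and $d_{\rm TV}(P,Q)\to0$.*

In particular, networks trained on two unrelated tasks can both succeed while their connectivities have nearly the same law. The change is not small on the scale of the initial randomness. Its norm is of order $\sqrt N$ standard deviations of a single weight, against order one in the usual kernel scaling $\alpha\asymp\sqrt N$.

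The proof (Sections S1 and S2) expresses the second moment of $dP/dQ$ through two coupled training runs that share a random matrix but have independent input and output vectors. Backpropagation probes $W$ only along the vectors from which it builds $\Delta W$. The two runs therefore interact only through overlaps of these vectors, which have size $N^{-1/2}$.

## 3 The boundary of visibility in linear systems

**Arbitrary tasks and training times.** Let $\phi$ be the identity in (1), and train by exact gradient flow, $dW/d\tau=-\nabla L$, for a fixed time $\tau$. There is no clipping, jitter, genericity or smallness assumption.

For a polynomial $p$ in two noncommuting variables with real matrix coefficients, write $p(W)$ for the block matrix $p(W,W^T)$. The norm $\|p(W_0)\|$ converges to a constant $\|p\|_\infty$ [7, 8]. We call $\|p(W)\|>\|p\|_\infty+\delta$ an *outlier event*.

**Theorem 2.** *For every $g>0$, task, $\alpha$ and $\tau$, exactly one of the following holds.*

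*(a) Some outlier event has $Q$-probability at most $e^{-cN}$ for a constant $c>0$, and $P$-probability tending to one along a subsequence.*

*(b) Every outlier event has $P$-probability tending to zero, and for every $\delta>0$,*
$$\sup_A\,\big[P(A)-e^{\delta N}Q(A)\big]\to0 .$$

In case (b), every test with exponentially few false alarms has vanishing power. So whenever any such test works, a single operator norm works too. The proof is in Section S3.

An outlier also locates the learned structure. Expand $p(W)-p(W_0)$ as a telescoping sum in which each term has one factor $\Delta W$ or $\Delta W^T$, followed by a word in $W,W^T$. Applied to the top singular vector of $p(W)$, one term has norm of order one. Thus a finite list of vectors computed from $W$ contains one on which $\Delta W$ or $\Delta W^T$ is of order one.

**The fixed-point task.** The model analyzed in [1] has $0<g<1$, one input vector $m$, one output vector $w$, a target $\hat z>0$, and
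$$z=w^TBm,\qquad B=(I-W)^{-1}.$$
We run exact gradient flow on $(\hat z-z)^2/2$ to convergence. Put $\beta=1/(1-g^2)$.

**Theorem 3.** *For all $g\in(0,1)$ and $\hat z>0$, w.h.p. the flow converges to $z=\hat z$, with*
$$|\Delta W|\le\min(\hat z/\beta,\ 2\beta^{-3/2})+o(1),\qquad\|B\|\ge\beta^2\hat z-o(1).$$
*There is an absolute constant $c>0$ such that:*

1. *If $\hat z\le c\,g\sqrt{1-g^2}$, then $Q(A_N)\to0$ implies $P(A_N)\to0$. No test has both error probabilities tending to zero.*
2. *If $\hat z\ge30\,g\sqrt{1-g^2}$, the test $\|B-I\|>7g\beta^{3/2}$ has both error probabilities tending to zero.*

The proof is in Section S4. For a fixed target and $g$ close to one, $|\Delta W|$ is arbitrarily small compared with $g$. An independent rank-one perturbation of that size would be undetectable, yet the learned one is detected reliably. Up to constants, learning is best hidden at intermediate gain.

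## 4 Discussion

**Summary of results.** A network can solve a task while its recurrent weights look untrained. A connectome that passes every test of randomness is therefore compatible with learned, functionally necessary structure. In linear networks, polynomial outliers are a complete signature of learning at exponential scale.

**Relation to earlier work.** Outliers produced by correlated low-rank terms were analyzed in [9]. Training-induced singular-value outliers in feed-forward networks were studied in [10, 11, 12]. The closest of these is Lauditi et al. [11], who use dynamical mean-field theory to locate outliers when the spikes depend on the bulk. These works determine when a particular statistic succeeds. We know of no earlier bound on all tests for an order-one learned change that depends on $W_0$.

The second-moment method with sub-Gaussian overlaps comes from [3, 4], where the spike is independent of the noise. Densities of nonlinearly shifted Gaussians go back to Ramer [13]. The convergence argument in Section S2 follows lazy training [5]. Section S3 adapts large deviations for Gaussian quadratic forms [14]. The conserved matrix in Section S4 is analogous to the invariants of deep linear networks [15].

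**Limitations.** The observer sees neither the activity nor the input and output weights. Theorem 1 uses an odd activation, a fixed trial length and a large readout scale. It does not cover the simulations of [1], which use $\alpha=1$ and Adam. Theorem 2 leaves open tests whose false-alarm probability decays subexponentially. Theorem 3 locates the transition only up to absolute constants.

# Supplementary information

We use Gaussian concentration throughout: a $C$-Lipschitz function of $(W_0,\xi)$ is sub-Gaussian at scale $O(C/\sqrt N)$. A function that is Lipschitz only on a set of high probability is first extended to the whole space. The convex set $\mathcal E=\{\|W_0\|\le3g,\ |\xi|^2\le2d\}$ has probability at least $1-e^{-cN}$ for large $N$.

## S1 A second-moment bound for learning rules

Consider a rule with $K$ steps,
$$W_{k+1}=W_k+\varepsilon\sum_{i\in I_k}\pi_i\,y_i(W_k,\xi)\,r_i(W_k,\xi)^T.$$
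The index sets $I_k$ are finite and disjoint. The deterministic weights $\pi_i>0$ sum to one over all steps, and $s_k=\sum_{i\in I_k}\pi_i$.

Let $\mathcal G$ be a Borel set of matrices. Assume that, for $W$ within Frobenius distance $4\varepsilon$ of $\mathcal G$, each $p\in\{r_i,y_i:i\in I_k\}$ is $C^1$ and satisfies:

- **(A1)** $|p|\le1$, and $p$ is odd and $\ell$-Lipschitz in $\xi$.
- **(A2)** For every matrix $E$,
$$|D_Wp[E]|^2\le|\mathcal V_kE|^2:=s_k^{-1}\sum_{j\in I_k}\pi_j\big(|J_jEr_j|^2+|\tilde J_jE^Ty_j|^2\big).$$
The matrices $J_j,\tilde J_j$ may depend on $(W,\xi)$. They have operator norm at most $\kappa$ and Frobenius norm at most $\nu\sqrt N$.

**Proposition.** *Let $\theta=\varepsilon(\kappa+\ell/g+\ell\nu)$. There are absolute constants $c,C$ such that, if $\theta\le c$, the measure $A\mapsto\Pr(W_K\in A,\,W_0\in\mathcal G)$ has a density $\mathcal L$ with respect to $Q$, and*
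$$\mathbb E_Q\mathcal L^2\le e^{C\theta^2},\qquad\mathbb E\big[\langle\hat S(W_K),\Delta W\rangle^2\,1_{W_0\in\mathcal G}\big]\le C\varepsilon^2\ell^2/N$$
*for every estimator with $|\hat S|\le1$.*

Since $\mathbb E_Q\mathcal L=Q(\mathcal G)$, the first bound gives $d_{\rm TV}(P,Q)\le C\theta+C\sqrt{Q(\mathcal G^c)}$.

### S1.1 Derivative of the training map

Let $F(W_0)=W_K-W_0$, for $W_0$ within $2\varepsilon$ of $\mathcal G$. Then $|F|\le\varepsilon$, and $F$ is even in $\xi$. From now on, $r_i,y_i,J_i,\tilde J_i$ are evaluated along the run. On the Hilbert space $L^2(\pi;\mathbb R^N\times\mathbb R^N)$, define
$$\mathcal U(u,v)=\sum_i\pi_i(u_ir_i^T+y_iv_i^T),\qquad\mathcal VE=(J_iEr_i,\ \tilde J_iE^Ty_i)_i.$$
Then $\|\mathcal U\|\le\sqrt2$, $\|\mathcal V\|\le\sqrt2\kappa$, and $|\mathcal VE|^2=\sum_ks_k|\mathcal V_kE|^2$.

Perturb $(W_0,\xi)$ in the direction $(E,\zeta)$. Let $E_k$ be the derivative of $W_k$. Let $d_k$ be the largest norm of the derivatives of $r_i,y_i$ over $i\in I_k$, and put $\bar d=\sum s_kd_k$. We have
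$$|E_k-E|\le2\varepsilon\bar d,\qquad d_k\le|\mathcal V_kE|+\ell|\zeta|+2\sqrt2\,\varepsilon\kappa\bar d.$$
For small $\varepsilon\kappa$, averaging gives $\bar d\le2(|\mathcal VE|+\ell|\zeta|)$, and hence
$$d_k\le|\mathcal V_kE|+|\mathcal VE|+2\ell|\zeta|.$$
So the derivatives of $r_i,y_i$ in $W_0$ and $\xi$ are bounded by $3\kappa$ and $2\ell$. Those of $F$ are bounded by $6\varepsilon\kappa\le1/2$ and $4\varepsilon\ell$.

For $\zeta=0$, we have $DF[E]=\varepsilon\,\mathcal U(dy,dr)$ with $|(dy,dr)|\le3|\mathcal VE|$. The linear map $E\mapsto(dy,dr)$ therefore factors through $\mathcal V$:
$$DF=\varepsilon\,\mathcal U\mathcal J\mathcal V,\qquad\|\mathcal J\|\le3. \tag{S1}$$

### S1.2 Two coupled runs

The map $\Psi={\rm id}+F$ is a diffeomorphism from the open $\varepsilon$-neighborhood of $\mathcal G$ onto its image. Indeed, two points with the same image are within $2\varepsilon$ of each other, and $F$ is a contraction on the segment between them. With $q$ the density of $Q$, the likelihood ratio given $\xi$ is
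$$\mathcal L_\xi(\Psi(A))=\frac{1_{\mathcal G}(A)\,q(A)}{q(\Psi(A))\det(I+DF(A))},$$
and $\mathcal L=\mathbb E_\xi\mathcal L_\xi$.

Primes refer to an independent copy $\xi'$. Suppose $W=\Psi(A)=\Psi'(A')$ with $A,A'\in\mathcal G$. Put $\Delta=F(A)$, $\Delta'=F'(A')$ and $V=W-\Delta-\Delta'$. Then ${\rm dist}(V,\mathcal G)\le\varepsilon$ and
$$\Delta=F(V+\Delta'),\qquad\Delta'=F'(V+\Delta). \tag{S2}$$
For every $V$ within $\varepsilon$ of $\mathcal G$, the contraction principle gives (S2) a unique solution with $|\Delta|,|\Delta'|\le\varepsilon$. So $W\mapsto V$ is injective. Since $V=A+A'-W$,
$$\frac{dV}{dW}=(I+DF)^{-1}(I-DF\,DF')(I+DF')^{-1}.$$
Expanding the squares gives $q(A)q(A')/q(W)=q(V)e^{N\langle\Delta,\Delta'\rangle/g^2}$. Changing variables yields
$$\mathbb E_Q[\mathcal L_\xi\mathcal L_{\xi'}]\le\int_{{\rm dist}(V,\mathcal G)\le\varepsilon}\frac{e^{N\langle\Delta,\Delta'\rangle/g^2}}{\det(I-DF\,DF')}\,Q(dV). \tag{S3}$$
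The same holds with any nonnegative function of $(\Delta,\Delta')$ inserted on both sides.

### S1.3 Overlaps

For the two runs in (S2), let
$$\rho=\sum_{i,j}\pi_i\pi_j\big(\langle r_i,r_j'\rangle^2+\langle y_i,y_j'\rangle^2\big).$$
Then $|\langle\Delta,\Delta'\rangle|\le\varepsilon^2\rho/2$.

The $(i,j)$ block of the kernel of $\mathcal V\mathcal U'$ is
$$\begin{pmatrix}\langle r_i,r_j'\rangle J_i&J_iy_j'r_i^T\\ \tilde J_ir_j'y_i^T&\langle y_i,y_j'\rangle\tilde J_i\end{pmatrix}.$$
Its squared Hilbert–Schmidt norm as an operator is thus at most $N\nu^2\rho+2\kappa^2$. The same holds for $\mathcal V'\mathcal U$.

By (S1), the determinant in (S3) equals $\det(I-X)$ with $X=\varepsilon^2\mathcal J(\mathcal V\mathcal U')\mathcal J'(\mathcal V'\mathcal U)$. We have $\|X\|\le1/2$, and the trace norm of $X$ is at most $9\varepsilon^2(N\nu^2\rho+2\kappa^2)$. Twice this bounds $|\log\det(I-X)|$. The integrand in (S3) is therefore at most
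$$\exp\big(36\varepsilon^2\kappa^2+18\varepsilon^2(g^{-2}+\nu^2)N\rho\big).$$

Fix $V$. By Section S1.1, the solution of (S2) is $C\varepsilon\ell$-Lipschitz in $(\xi,\xi')$, so every overlap in $\rho$ is $C\ell$-Lipschitz. Replacing $\xi$ by $-\xi$ leaves the solution unchanged and reverses the sign of every overlap. The overlaps are thus centered and sub-Gaussian at scale $C\ell/\sqrt N$. Jensen's inequality gives
$$\mathbb E_{\xi,\xi'}e^{\lambda N\rho}\le e^{C\lambda\ell^2}\qquad\text{for }0\le\lambda\ell^2\le c.$$
Averaging (S3) over $\xi,\xi'$ proves the first bound.

For the second, the quantity to be bounded is $\mathbb E_Q\langle\hat S\otimes\hat S,\ \mathbb E_\xi\mathcal L_\xi\,\Delta\otimes\Delta\rangle$. By Cauchy–Schwarz, its square is at most $\mathbb E[\mathcal L_\xi\mathcal L_{\xi'}\langle\Delta,\Delta'\rangle^2]$. Insert $\langle\Delta,\Delta'\rangle^2\le\varepsilon^4\rho^2$ in (S3). The exponential moment above bounds the result by $C\varepsilon^4\ell^4/N^2$. ∎

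## S2 Nonlinear networks: proof of Theorem 1

Constants may depend on $g$, the task and $\delta$, but not on $N$, $\alpha$ or the clipping level. We allow levels $b_t\ge1$ that depend on $t$, with minimum $b_-$ and maximum $b_+$. A superscript $0$ marks unclipped quantities at $W_0$.

### S2.1 The tangent kernel

Define $\Theta$ by $e^T\Theta e=|G^0(e)|^2$. On $\mathcal E$ we have $\Theta\le C$. We show that w.h.p. $\Theta\ge1/C$.

The forward pass does not use $W_0^T$. By the master theorem of [16], averages over neurons of bounded Lipschitz functions of the states $x_t$, over all trials and times, converge to expectations over a centered Gaussian family
$$X_t=\langle\mu,\bar u_t\rangle+\Gamma_t.$$
Here $\mu$ is standard normal and $\Gamma$ is independent of $\mu$. By genericity, the $X_t$ with $t\ge1$ are nonzero and pairwise distinct up to sign.

Hyperbolic tangents of nonzero linear forms that are distinct up to sign are linearly independent [17]. So the Gram matrix of the $r_t$, $t\ge1$, is w.h.p. bounded below, and
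$$|G^0(e)|^2\ge c\sum_{\rm trials}\sum_{t\ge2}|y_t^0|^2.$$
Equation (2) gives $|\phi'(x_t)\odot we_t|\le C(|y^0_t|+|y^0_{t+1}|)$. Since $w$ is independent of $x_t$, the square of the left side is $(\mathbb E\phi'(X_t)^2+o(1))|e_t|^2$. This proves the claim.

### S2.2 Learning succeeds

Consider errors with $|e|\le|\hat z|+1$. Clipping only shrinks entries, so $|G|\le C$ on $\mathcal E$, and a bounded number of steps moves $W$ by at most $C/\alpha$.

The vector $v^0_t$ is linear in $e$, and it is linear in $w$ through bounded operators independent of $w$. Gaussian concentration gives $\|v_t^0\|_4\le CN^{-1/4}$ w.h.p., uniformly in $e$. This has two consequences.

- Clipping changes $v_t^0$ by at most $\sqrt N\|v_t^0\|_4^2/b_t\le C/b_t$.
- If $|W-W_0|\le C/\alpha$, the change in $\phi'(x_t)$ has entries bounded by one and Euclidean norm at most $C\sqrt N/\alpha$. By Hölder's inequality, its entrywise product with $v_t^0$ has norm at most $C\alpha^{-1/2}$.

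Clipping is 1-Lipschitz. Backward induction in (2) therefore shows that both the clipped and the exact gradient at such $W$ are within $\omega=C(\alpha^{-1/2}+1/b_-)$ of $G^0(e)$. Hence
$$\hat z-z(W_{k+1})=(I-\eta\Theta)\big(\hat z-z(W_k)\big)+O(\omega)+o_P(1).$$
Also $z(W_0)=O_P(\alpha/\sqrt N)$.

Choose $\eta$ and $K$ so that $0\le I-\eta\Theta\le I$ and $\|I-\eta\Theta\|^K\le\sqrt\delta/2$ w.h.p. Then take $b_-$ and $\alpha$ large. By induction, the errors stay in the assumed ball w.h.p., and the loss bound follows. The output is $C\alpha$-Lipschitz in $W$ and has moved by a constant, so $|\Delta W|\ge1/(C\alpha)$. This proves statement 1.

We may now project every error onto that ball before using it. W.h.p. this changes nothing.

### S2.3 Runs with prescribed errors

Fix a deterministic sequence of errors in the ball, and let $\mathcal G=\{\|W\|\le3g\}$. For $\|W\|\le3g+1$ and all $\xi$, the vectors $r_t,y_t$ are odd in $\xi$. Differentiating (1) and (2), with clipped entries bounded by $2b_t/\sqrt N$, gives:

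- $|r_t|\le1$, $r_t$ is $C$-Lipschitz in $\xi$, and $|D_Wr_t[E]|\le C\sum_{s<T}|Er_s|$.
- The norm of $y_t$, and its Lipschitz constant in $(W,\xi)$, are at most $C\max_{s\ge t}b_s$.
- $|D_Wy_t[E]|\le C\sum_{s<T}\big(b_+|Er_s|+|E^Ty_{s+1}|\big)$.

Use the pairs $(y_{t+1}/(Cb_+),\,r_t)$ with uniform weights, and take $J,\tilde J$ to be multiples of the identity. Then (A1) and (A2) hold with $\kappa,\nu,\ell\le C$ and $\varepsilon=Cb_+/\alpha$.

If $b_+/\alpha$ is small, the Proposition gives total variation at most $Cb_+/\alpha+o(1)$. It also gives $\mathbb E[\langle\hat S,\Delta W\rangle^21_{\mathcal G}]\le Cb_+^2/(\alpha^2N)$. Both bounds are uniform in the errors.

### S2.4 Feedback through the errors

With prescribed errors, $z(W_k)$ is $C\alpha$-Lipschitz on $\mathcal E$ by Section S1.1. It is therefore within $O_P(\alpha/\sqrt N)$ of its conditional mean $\bar z_k$ on $\mathcal E$, uniformly in the earlier errors.

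Define recursively
$$\bar e^{(k)}=\hat z-\bar z_k(\bar e^{(0)},\dots,\bar e^{(k-1)})+\sigma\zeta_k,$$
again projected before use. This sequence is independent of $(W_0,\xi)$.

Given $(W_0,\xi)$ and identical past errors, $e^{(k)}$ and $\bar e^{(k)}$ are Gaussian with covariance $\sigma^2I$. Their means differ by $O_P(\alpha/\sqrt N)=o_P(\sigma)$. Successive maximal couplings make all $K$ errors agree w.h.p. So the true run is within $o(1)$, in total variation, of a mixture of runs with prescribed errors. Taking $b_t=b$ proves statements 2 and 3.

### S2.5 Removing the clipping

Take $b_t=(\log N)^{T+1-t}$, so that $b_+/\alpha\to0$. Fix the errors and $W_0\in\mathcal G$. At each step, $v_t$ before clipping is odd in $\xi$ and $Cb_{t+1}$-Lipschitz, where $b_{T+1}=1$. Each of its entries thus exceeds $b_t/\sqrt N$ in absolute value with probability at most $2e^{-(\log N)^2/C}$.

A union bound and the coupling above show that w.h.p. no entry is ever clipped. The clipped and exact algorithms then coincide. ∎

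## S3 Linear networks: proof of Theorem 2

We use strong convergence [7, 8] in the following form. There is an element $\mathsf W$, equal to $g$ times a circular element, in a $C^*$-algebra with a faithful trace. For every matrix polynomial $p$,
$$N^{-1}{\rm Tr}\,p(W_0)\to{\rm tr}\,p(\mathsf W),\qquad\|p(W_0)\|\to\|p(\mathsf W)\|$$
in probability. Here tr is unnormalized on the matrix coefficients.

A *moment* is a number $\xi_i^Tp(W)\xi_j$, where $\xi_i,\xi_j$ are columns of $\xi$ and $p$ has scalar coefficients. The loss is a polynomial in moments. Where $\|W\|$ and $|\xi|$ are bounded, $\nabla L$ is bounded and Lipschitz in Frobenius norm, uniformly in $N$.

On $\mathcal E$, the energy identity gives $|W_t-W_0|^2\le tL(W_0)\le C$. Thus $\|p(W_\tau)\|$ is Lipschitz on $\mathcal E$. If some outlier event does not have vanishing $P$-probability, then halving $\delta$ and applying concentration under $P$ and $Q$ gives (a).

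From now on, assume that all outlier events have vanishing $P$-probability. Since $|\Delta W|\le C$, normalized traces have the same limits under $P$ and $Q$. So $W$ converges strongly to $\mathsf W$ under both laws.

### S3.1 The likelihood depends on finitely many moments

Call $(W,\xi)$ *$R$-regular* if $|\xi|\le R$ and the backward flow from $W$ exists for time $\tau$ with operator norm at most $R$. For a suitable constant $R\ge3g$, the trained pair is w.h.p. $R$-regular.

Let $W_t$ be the trajectory ending at $W$. Liouville's formula gives the likelihood ratio given $\xi$:
$$\mathcal L_\xi(W)=\exp\Big(Nf(W,\xi)+\int_0^\tau\nabla^2L(W_t)\,dt\Big),\qquad f=-\frac1{g^2}\int_0^\tau\langle W_t,\nabla L(W_t)\rangle\,dt.$$
Here $\nabla^2$ is the Laplacian in $W$. The identity
$$\nabla^2(w^TW^km)=2\sum_{i+j+l=k-2}w^TW^i(W^T)^jW^lm$$
shows that the Laplacian term is $O(1)$ on regular pairs. Also $\langle W,\nabla L\rangle$ is a polynomial in moments, so $|f|\le H$ on $R$-regular pairs, for a constant $H$.

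**Lemma 1.** *There is $R'$ with the following property. For every $\delta>0$ there are $\varrho>0$ and a finite list $\mu$ of moments, both independent of $N$, such that if $(W,\xi)$ is $R$-regular, $\|W'\|\le R$ and $|\mu(W,\xi)-\mu(W',\xi')|\le3\varrho$, then $(W',\xi')$ is $R'$-regular and $|f(W,\xi)-f(W',\xi')|\le\delta$.*

*Proof.* Approximate the backward flow by $n$ Euler steps $W^{(j)}$. By induction, $W^{(j)}-W$ is a sum of terms $p(W)\xi_i\xi_l^T\tilde p(W)$ whose coefficients are polynomials in moments. So $|W^{(j)}-W|^2$, and the Riemann sum for $f$ along these iterates, are polynomials in finitely many moments. These polynomials do not depend on $N$. Let $\mu$ list their variables together with the $|\xi_i|^2$.

For the regular pair and large $n$, the Euler error is $O(1/n)$ and $|W^{(j)}-W|\le C_R$. For small $\varrho$, the primed iterates then satisfy $|W'^{(j)}-W'|\le C_R+1$, and $|\xi'|\le R+1$. They stay in a fixed bounded set, so the primed backward flow exists and follows them within $O(1/n)$. Both values of $f$ are within $O(1/n)$ of their Riemann sums. Choose $n$ large and then $\varrho$ small. ∎

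### S3.2 The volume of a set of moments

Viewing $\xi$ as a vector in $\mathbb R^{Nd}$, write $\mu_i=\xi^Tq_i(W)\xi$ with symmetric $d\times d$ matrix polynomials $q_i$. For fixed $W$, put $\gamma_W(U)=\Pr_\xi(\mu(W,\xi)\in U)$.

**Lemma 2.** *Let $U\subset U^+$ be concentric closed balls of radii $\varrho$ and $2\varrho$, and let $\delta\in(0,1)$. There are sets $\mathcal N$ with $P(\mathcal N),Q(\mathcal N)\to1$ such that, for large $N$ and all $W,W'\in\mathcal N$,*
$$\gamma_W(U)\le e^{-HN}+e^{\delta N}\gamma_{W'}(U^+).$$

*Proof.* Let $\Sigma$ range over the symmetric $d\times d$ matrix polynomials that are strictly positive at $\mathsf W$. Evaluating at $\mathsf W$, put
$$\bar\mu(\Sigma)=({\rm tr}\,q_i\Sigma)_i,\qquad\mathcal I(\Sigma)=\tfrac12{\rm tr}(\Sigma-1-\log\Sigma).$$
The function $\mathcal I$ is convex and nonnegative. Let $D=2(H+2)/\varrho$ and $\Lambda(\lambda)=\sup_\Sigma[\lambda\cdot\bar\mu(\Sigma)-\mathcal I(\Sigma)]$. Sion's minimax theorem gives
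$$v:=\inf_\Sigma\big[\mathcal I(\Sigma)+D\,{\rm dist}(\bar\mu(\Sigma),U)\big]=\max_{|\lambda|\le D}\Big[\min_{\mu\in U}\lambda\cdot\mu-\Lambda(\lambda)\Big].$$
Take a maximizer $\lambda$, and let $X=1-2\lambda\cdot q$. Then $\Lambda(\lambda)=\sup_\Sigma\frac12{\rm tr}(1-X\Sigma+\log\Sigma)$ is finite. By polynomial approximation, any positive continuous function of $X(\mathsf W)$ may be used as $\Sigma$.

If $X(\mathsf W)$ had negative spectrum, making $\Sigma$ large there would give $\Lambda=\infty$, because the trace is faithful. So $X(\mathsf W)\ge0$. Taking $\Sigma=(X+t)^{-1}$ gives
$$-\tfrac12{\rm tr}\log(X+t)\le\Lambda(\lambda)\qquad\text{for all }t>0.$$

*Upper bound.* By strong convergence, w.h.p. under both laws, $X(W)\ge-t/2$ and $N^{-1}\log\det(X(W)+t)$ is close to ${\rm tr}\log(X+t)$. This is where the absence of outliers is needed. Chernoff's bound with
$$\mathbb E_\xi\,e^{N\lambda\cdot\mu/(1+t)}=\det\Big(\frac{X(W)+t}{1+t}\Big)^{-1/2}$$
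and small $t$ gives $\gamma_W(U)\le e^{-N(v-\delta/3)}$. If $v\ge H+1$, we are done.

*Lower bound.* Otherwise, choose $\Sigma$ within $\delta/3$ of the infimum. Then ${\rm dist}(\bar\mu(\Sigma),U)\le\varrho/2$. W.h.p. under both laws, $\Sigma(W')$ lies between two positive constants, and the relevant traces are close to their limits.

Draw $\xi$ from the centered Gaussian with covariance $\Sigma(W')/N$. The moments, and $N^{-1}$ times the log-likelihood ratio to the original Gaussian, have variance $O(1/N)$. Their means are close to $\bar\mu(\Sigma)$ and $\mathcal I(\Sigma)$. Changing measure gives $\gamma_{W'}(U^+)\ge e^{-N(v+2\delta/3)}$.

Let $\mathcal N$ be the set on which these finitely many conditions hold. ∎

### S3.3 Conclusion

Fix $\delta$. Cover the moments of all $R$-regular pairs by a number of balls $U$ of radius $\varrho$ that does not depend on $N$. Intersect their sets $\mathcal N$ with each other and with $\{\|W\|\le R\}$.

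For each ball containing the moments of an $R$-regular pair, let $f_U\le H$ be the value of $f$ at one such pair. By Lemma 1, for $W\in\mathcal N$ and $\mu\in U^+$,
$$|\log\mathcal L_\xi(W)-Nf_U|\le\delta N+O(1).$$
Since $\mathbb E_Q\mathbb E_\xi\mathcal L_\xi=1$, it follows that
$$\inf_{W'\in\mathcal N}\gamma_{W'}(U^+)\le Ce^{-N(f_U-\delta)}.$$
Lemma 2 now gives, for every $W\in\mathcal N$,
$$\mathbb E_\xi[\mathcal L_\xi(W)1_{\mu\in U}]\le Ce^{N(f_U+\delta)}\gamma_W(U)\le Ce^{3\delta N}.$$
Summing over the balls yields $P(A)\le Ce^{3\delta N}Q(A)+o(1)$, uniformly in $A$. As $\delta$ is arbitrary, (b) holds. ∎

## S4 The fixed-point task: proof of Theorem 3

### S4.1 Initial values

A circular element $\mathsf c$ satisfies $\|\mathsf c^k\|^2=(k+1)^{k+1}/k^k\le e(k+1)$ [18]. By Cauchy–Schwarz,
$$\sum_{k\ge0}g^k\sqrt{k+1}\le(1-g)^{-3/2}\le(2\beta)^{3/2}.$$
The Neumann series for $(1-g\mathsf c)^{-1}$ and strong convergence then give, w.h.p.,
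$$\|B_0\|\le5\beta^{3/2},\qquad\|B_0-I\|\le7g\beta^{3/2}. \tag{S4}$$
We also use the limits $N^{-1}{\rm Tr}\,B_0B_0^T\to\beta$ and $N^{-1}{\rm Tr}(B_0B_0^T)^2\to\beta^4$, computed in the supplement of [1]. Quadratic forms in $m$ or $w$ concentrate at the corresponding traces, and mixed forms tend to zero.

### S4.2 Convergence and the outlier

Put $r=Bm$ and $y=B^Tw$. With $ds=(\hat z-z)\,d\tau$, the flow becomes $W'=yr^T$, so $B'=Byr^TB$. Define
$$X=|r|^2,\quad Y=|y|^2,\quad u=\sqrt{XY},\quad\psi=r^TBy,\quad a=By/Y,\quad\tilde a=B^Tr/X.$$
From $r'=XBy$ and $y'=YB^Tr$, we obtain
$$z'=u^2,\qquad X'/X=Y'/Y=2\psi,\qquad\psi'=\psi^2+u^2(Y|a|^2+X|\tilde a|^2).$$
With $H=BB^T$, we further have
$$H'=Y\big(a(Hr)^T+Hr\,a^T\big),\qquad a'=Hr-\psi a.$$
These equations show that
$$S=H-Yaa^T=H-\frac{Hww^TH}{w^THw}\ \ge0$$
is constant in $s$. They also give $(Hr)'=Y|B^Tr|^2a+\psi Hr+u^2Ha$, and hence
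$$a''=u^2Sa. \tag{S5}$$
So $|a|^2$ is convex in $s$. The same holds for $|\tilde a|^2$, by transposing $W$ and exchanging $m$ and $w$.

Now regard $Z=u^{3/2}$ as a function of $z$. Then $dZ/dz=3\psi u^{-1/2}$ and
$$\frac{d^2Z}{dz^2}=3(\psi'-\psi^2)u^{-5/2}\ge6|a||\tilde a|\,Z^{1/3}. \tag{S6}$$

Initially, $u$, $|a|$ and $|\tilde a|$ tend to $\beta$, while $z_0$, $\psi$, $(|a|^2)'$ and $(|\tilde a|^2)'$ tend to zero. Convexity of $Z$ gives $u\ge\beta-o(1)$ while $z\le\hat z$. Hence $s=\int dz/u^2$ stays bounded, and convexity in $s$ gives $|a||\tilde a|\ge b_0=\beta^2-o(1)$.

Since $S$ is constant and $\int u^2ds=z-z_0$, Gronwall's inequality in (S5) bounds $a$, and likewise $\tilde a$, from above. Thus $|dB/dz|=|a||\tilde a|$ and $|dW/dz|=1/u$ are bounded, and the curve exists until $z=\hat z$. Gradient flow converges to that point, because $dz/d\tau=(\hat z-z)u^2$.

The affine part of $Z$ at $z_0$ is w.h.p. positive on $[z_0,\hat z]$. So (S6) gives
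$$Z(z)>\int_{z_0}^z6b_0\,(z-t)\,Z(t)^{1/3}dt.$$
The function $b_0^{3/2}(z-z_0)^3$ satisfies this relation with equality and starts below $Z$, so it can never reach $Z$. Therefore $u\ge b_0(z-z_0)^2$. At convergence,
$$\|B\|^2\ge\frac{|By||B^Tr|}{|y||r|}=|a||\tilde a|\,u\ge\beta^4\hat z^2-o(1),$$
$$|\Delta W|\le\int_0^{\hat z}\frac{dz}{\max(\beta,\beta^2z^2)}+o(1).$$
These give the two general bounds of the theorem.

Suppose $\hat z\ge30g\beta^{-1/2}$. If $\beta\le2$, then $w^T(B-I)m=\hat z-o(1)$ gives $\|B-I\|\ge7.5g\beta^{3/2}-o(1)$. If $\beta>2$, then $g\beta^{3/2}>1$ and
$$\|B-I\|\ge\beta^2\hat z-1-o(1)\ge29g\beta^{3/2}-o(1).$$
Together with (S4), this proves statement 2.

### S4.3 Invisibility at a fixed time

Assume $\hat z\le cg\beta^{-1/2}$. Replacing $w$ by $\hat w=w/|w|$ only rescales time along the curve. Let $W(s)$ be the curve for $(m,\hat w)$, and let $\tilde z(s)$ be its output. The trained matrix is $W(s_*)$, where $\tilde z(s_*)=\hat z/|w|$.

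Set $s_{\max}=2\hat z/\beta^2$, $\varepsilon=16\beta s_{\max}$, and
$$\mathcal G=\{W:\ \|B\|\le5\beta^{3/2},\ |B|^2\le2\beta N\}.$$
For small $c$ we have $4\varepsilon\cdot5\beta^{3/2}\le1/2$. So $\|B\|\le10\beta^{3/2}$ and $|B|^2\le8\beta N$ within $4\varepsilon$ of $\mathcal G$.

Let $\mathcal R(v)=v\,\chi(|v|)/|v|$. Concavity of $\chi$ gives $\|D\mathcal R(v)\|\le\chi(|v|)/|v|\le1$. Let $\tilde w$ be a smooth, odd, Lipschitz function of $w$ that equals $\hat w$ for $|w|\ge1/2$. Define
$$\tilde r=\tfrac12\mathcal R\Big(\frac{Bm}{2\sqrt\beta}\Big),\qquad\tilde y=\tfrac12\mathcal R\Big(\frac{B^T\tilde w}{2\sqrt\beta}\Big),$$
and let $\tilde W(s)$ solve $\tilde W'=16\beta\,\tilde y\tilde r^T$ from $W_0$. Then
$$|D_W\tilde r[E]|\le|BE\tilde r|,\qquad|D_W\tilde y[E]|\le|B^TE^T\tilde y|.$$
For $s\le s_{\max}$, multiply $\tilde y$ by $s/s_{\max}$. Every Euler scheme for $\tilde W(s)$ then satisfies (A1) and (A2) with $\kappa=10\beta^{3/2}$, $\nu=\sqrt{8\beta}$ and $\ell=C\beta$. Hence
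$$\theta\le C\hat z\sqrt\beta/g\le Cc.$$
The Proposition is uniform in the number of steps. Cauchy–Schwarz, followed by Fatou's lemma as the step size tends to zero, gives
$$\Pr(\tilde W(s)\in A,\ W_0\in\mathcal G)\le C\sqrt{Q(A)} \tag{S7}$$
for open sets $A$. Outer regularity extends this to Borel sets.

Let $\mathcal E_0$ be the event that $W_0\in\mathcal G$ and that $|B_0m|^2$ and $|B_0^T\hat w|^2$ are within one percent of $\beta$. It holds w.h.p. and depends only on $(W_0,m,\hat w)$.

The resolvent identity $Bm=B_0m+B_0\Delta W Bm$, with $\|B_0\|\varepsilon\le1/8$, keeps $|Bm|^2$ between $0.78\beta$ and $1.32\beta$ on $\mathcal E_0$. The same holds for $|B^T\hat w|^2$. So on $\mathcal E_0\cap\{|w|\ge1/2\}$, the cutoffs are inactive and $W(s)=\tilde W(s)$ for $s\le s_{\max}$. Moreover $0.6\beta^2\le\tilde z'\le2\beta^2$ there, so $0<s_*<s_{\max}$ w.h.p.

### S4.4 The stopping time

Constants may now depend on $g$ and $\hat z$. By Section S1.1, for each $s\le s_{\max}$ the output of $\tilde W(s)$ is bounded on $\mathcal G\times\{|\xi|^2\le4\}$ and Lipschitz on balls of a fixed radius. It is therefore Lipschitz on that set, uniformly in $s$.

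Since $\tilde z'$ is bounded below, $s_*$ is a Lipschitz function of $(W_0,\xi)$ on a set of probability tending to one. Thus $s_*=s_N+O_P(N^{-1/2})$ for some deterministic $s_N$.

The radius $|w|$ is independent of $(W_0,m,\hat w)$ and has density at most $C\sqrt N$. Conditional on $(W_0,m,\hat w)\in\mathcal E_0$, the relation $\tilde z(s_*)=\hat z/|w|$ and the upper bound on $\tilde z'$ show that $s_*$ has density at most $C\sqrt N$ on the event $\{1/2\le|w|\le2,\ 0<s_*<s_{\max}\}$.

Integrate (S7) over the window $|s-s_N|\le t/\sqrt N$. This gives
$$P(A)\le Ct\sqrt{Q(A)}+\Pr\big(|s_*-s_N|>t/\sqrt N\big)+o(1).$$
If $Q(A_N)\to0$, let $N\to\infty$ and then $t\to\infty$. This proves statement 1. ∎
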